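# A short proof of the disjunct and inclusive properties of compressed sensing matrices based on the singular pseudo-symplectic space

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gao, Tong and Zhang constructed binary compressed sensing (CS) matrices from the singular pseudo-symplectic space over a finite field $F_q$ of characteristic 2. This paper derives their coherence, disjunct and inclusive bounds from one estimate, leaving out only a degenerate case in which the matrix has repeated columns. The proof evaluates linear functionals on a random basis. It needs no enumeration theorem and no classification of the intersections of three columns. The resulting bound is at least as strong as the original one. Outside one boundary case of the parameters, it is the best possible bound for $d\le q+1$ covering columns.

**Keywords** compressed sensing matrix, singular pseudo-symplectic space, coherence, disjunct matrix, inclusive matrix

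## 1 Introduction

The aim of CS is to recover a signal $x\in\mathbb R^t$ with few nonzero entries from $y=\Phi x$, where $\Phi$ is an $s\times t$ matrix. Let $\delta_k$ be the least number such that

$$(1-\delta_k)\|x\|_2^2\le\|\Phi x\|_2^2\le(1+\delta_k)\|x\|_2^2$$

whenever $x$ has at most $k$ nonzero entries. If $\delta_k<1$, then $\Phi$ has the restricted isometry property (RIP) of order $k$ [1]. When the columns are unit vectors, the coherence $\mu(\Phi)$ is the largest absolute inner product of two of them. The following link between these notions is standard.

**Lemma 1** If $\Phi$ has unit columns and $\mu(\Phi)\le\mu$, then $\delta_k\le(k-1)\mu$.

**Proof** For $x$ as above, $\big|\|\Phi x\|_2^2-\|x\|_2^2\big|\le\mu\sum_{i\ne j}|x_ix_j|\le(k-1)\mu\|x\|_2^2$. ∎

In a binary matrix, a 1 is *covered* by a set of other columns if one of them has a 1 in the same row. The matrix is $(d,z)$ *disjunct* if, for every column, any $d$ other columns leave at least $z$ of its 1s uncovered. It is $(d,w)$ *inclusive* if they always cover at most $w$.

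DeVore [2] obtained deterministic CS matrices from polynomials. Gao et al. [3] used the singular pseudo-symplectic space, and Moonchaisook et al. [4] recently used orthogonal spaces. Both of the latter analyses rely on the enumeration theorems of Wan [5]. The main disjunct bound of Ref. [3], its Theorem 2, sorts the intersections of two and three columns into five types and counts the rows in each. It adapts the argument of D'yachkov et al. [6] for a vector space without a form, which is also presented in Ref. [7].

We keep three ideas of Ref. [6]: enlarging intersections to hyperplanes, the union bound (5) below, and testing sharpness on a pencil of hyperplanes. The simplification is to show that a hyperplane which does not contain a certain fixed subspace covers so few rows that its overlaps can be ignored. All the required proportions are read off from a random basis, a standard device analogous to Lubell's averaging over chains [8]. Our Theorem 1, proved in this way, implies Theorems 1 and 2 of Ref. [3]. It also removes the hypothesis $k_2=k_0$ from Corollary 1 there.

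## 2 Preliminaries

Let $q$ be a power of 2. The singular pseudo-symplectic space considered here is $F_q^{(2\nu+2+l)}$ with the form $xSy^{\mathrm T}$, where

$$S=\operatorname{diag}\left(\begin{pmatrix}0&I^{(\nu)}\\ I^{(\nu)}&0\end{pmatrix},\begin{pmatrix}0&1\\1&1\end{pmatrix},0^{(l)}\right).$$

Put $E=\langle e_{2\nu+3},\dots,e_{2\nu+2+l}\rangle$ and $E'=E+\langle e_{2\nu+1}\rangle$. Since $xSx^{\mathrm T}=x_{2\nu+2}^2$, every totally isotropic subspace lies in $V=\{x:x_{2\nu+2}=0\}$. On $V$ the form is alternating with radical $E'$. Thus $V/E'$ is a nondegenerate symplectic space of dimension $2\nu$.

Following Ref. [5], a totally isotropic $m$ dimensional subspace $P$ has type $(m,0,0,\varepsilon,k)$ if

$$\dim(P\cap E)=k,\qquad\dim(P\cap E')=k+\varepsilon .$$

So $\varepsilon=1$ means that $P$ contains a vector of $e_{2\nu+1}+E$. We write ${n\brack r}$ for the number of $r$ dimensional subspaces of $F_q^{(n)}$.

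## 3 The construction

Fix a subspace $P_0$ of type $(m_0,0,0,0,k_0)$, and let $m_1<m$. The matrix $\Phi_0$ of Ref. [3] is defined as follows.

1) The *columns* are the subspaces $C\supseteq P_0$ of type $(m,0,0,1,k_1)$.

2) The *rows* are the subspaces $Q\supseteq P_0$ of type $(m_1,0,0,1,k_2)$.

3) The entry at $(Q,C)$ is 1 if $Q\subseteq C$, and 0 otherwise.

All these subspaces lie in $P_0^\perp$. Put

$$a=k_1-k_0,\quad c=k_2-k_0,\quad n=m-m_0-1-a,\quad r=m_1-m_0-1-c,\quad \nu_0=\nu-m_0+k_0 .$$

We assume that $\Phi_0$ has a nonzero entry, which means $0\le c\le a\le l-k_0$ and $0\le r\le n\le\nu_0$.

For a column $C$, let $X=C/P_0$, and let $R\subset R'$ be the images of $C\cap E$ and $C\cap E'$ in $X$. The dimensions of $R,R',X$ are $a$, $a+1$, $a+1+n$. Every subspace of $C$ is totally isotropic, and $P_0\cap E'=P_0\cap E$. Hence the rows in $C$ correspond to the subspaces $Y\subseteq X$ with

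$$\dim(Y\cap R)=c,\qquad\dim(Y\cap R')=c+1,\qquad\dim Y=c+1+r.\tag{1}$$

In particular, every column contains the same number $L$ of rows. The CS matrix is $\Phi=\Phi_0/\sqrt L$.

We record the size parameters, although the proof of Theorem 1 does not use their values. To specify $Y$, choose its image in $X/R'$, which determines $Y+R$. Then choose $Y\cap R$, and finally a complement of $R/(Y\cap R)$ in $(Y+R)/(Y\cap R)$. This gives

$$L=q^{(r+1)(a-c)}{a\brack c}{n\brack r}.\tag{2}$$

The same count in $(V\cap P_0^\perp)/P_0$ gives the numbers of rows and columns:

$$s=q^{(r+1)(l-k_2)}{l-k_0\brack c}J_r,\qquad t=q^{(n+1)(l-k_1)}{l-k_0\brack a}J_n .$$

Here $J_j=\prod_{i=0}^{j-1}(q^{2\nu_0-i}-q^i)/(q^j-q^i)$ counts, through their ordered bases, the totally isotropic $j$ dimensional subspaces of a symplectic space of dimension $2\nu_0$.

If $r=0<n$, every $Y$ lies in $R'$, so $\Phi_0$ has repeated columns and no positive disjunct bound exists. We exclude this case from now on. Put

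$$\beta=\frac1{q^{r+1}}\cdot\frac{q^{a-c}-1}{q^a-1}\qquad(\beta=0\text{ if }a=0),$$

and define

$$\mu=\frac{q^{n-r}-1}{q^n-1},\quad\lambda=\mu\,\frac{q^n-q^{n-r}}{q^n-q}\quad\text{if }1\le r<n;\qquad\mu=\lambda=\beta\quad\text{if }r=n.\tag{3}$$

In the boundary case $r=n$ we have $a>c$, so $\beta>0$. For $1\le r<n$,

$$\beta\le q^{-r-1}<\lambda\le\mu.\tag{4}$$

Only the middle inequality needs checking. With $\xi=q^{n-r}$ and $\eta=q^r$, the inequality $(\xi-2)(\eta-2)\ge0$ gives $(\xi-1)(\eta-1)\ge\xi\eta/2-1\ge q^{n-1}-1$. Therefore

$$\lambda=\frac{\xi}{q(q^n-1)}\cdot\frac{(\xi-1)(\eta-1)}{q^{n-1}-1}>q^{-r-1}.$$

**Theorem 1** Let $1\le r<n$ or $r=n$. For every $d\ge1$, the matrix $\Phi_0$ is $(d,w_d)$ inclusive and $(d,z_d)$ disjunct, where

$$w_d=L\big(\mu+(d-1)\lambda\big),\qquad z_d=L-w_d .$$

Moreover, $z_d>0$ for $1\le d\le b$, where $b=(1-\mu)/\lambda$.

**Proof** Let $C,C_1,\dots,C_d$ be distinct columns, and let $X=C/P_0$. Choose uniformly at random an ordered basis $u_1,\dots,u_a,v_0,v_1,\dots,v_n$ of $X$ in which the $u_i$ span $R$ and $v_0\in R'$. Put

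$$Y=\langle u_1,\dots,u_c,v_0,\dots,v_r\rangle .$$

The subspaces that arise are exactly those in (1). The linear maps of $X$ onto itself that preserve $R$ and $R'$ permute these bases transitively, so $Y$ is a uniformly random row in $C$. Let $f$ be a nonzero linear functional on $X$.

1) *Suppose that $f(R')=0$.* Then $f(Y)=0$ exactly when the vector $(f(v_1),\dots,f(v_n))$ begins with $r$ zeros. Transforming $v_1,\dots,v_n$ by an element of $GL_n(F_q)$ preserves the distribution of the basis. So this vector is a uniform nonzero vector, and two independent functionals vanishing on $R'$ give a uniform linearly independent pair.

If $r=n$, it follows that $f(Y)\neq0$ always. If $r<n$, then for such a pair $f,g$,

$$\Pr[f(Y)=0]=\frac{q^{n-r}-1}{q^n-1}=\mu,\qquad\Pr[f(Y)=0,\ g(Y)\ne0]=\mu\,\frac{q^n-q^{n-r}}{q^n-q}=\lambda .$$

2) *Suppose that $f(R')\ne0$.* If $f(R)=0$, then $f(v_0)\ne0$, so $f(Y)\neq 0$ always. Otherwise $(f(u_1),\dots,f(u_a))$ is a uniform nonzero vector. Adding independent uniform elements of $R$ to $v_0,\dots,v_r$ preserves the distribution of the basis. So, given the $u_i$, the values $f(v_0),\dots,f(v_r)$ are uniform and independent. Hence $\Pr[f(Y)=0]=\beta$.

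For each $i$, choose a nonzero functional $f_i$ that vanishes on the proper subspace $(C\cap C_i)/P_0$ of $X$. Number the columns so that the $f_i$ vanishing on $R'$ come first. Let $B_i$ be the event $f_i(Y)=0$. The proportion of covered rows in $C$ is at most

$$\Pr\Big[\bigcup_{i=1}^dB_i\Big]\le\Pr[B_1]+\sum_{i=2}^d\Pr[B_i\setminus B_1].\tag{5}$$

If $r=n$, each term on the right is at most $\beta=\mu=\lambda$. Let $r<n$. Then $\Pr[B_1]\le\mu$, by 1), 2) and (4). For $i\ge2$, if $f_i(R')\ne0$, the $i$th term is at most $\beta<\lambda$. If $f_i(R')=0$, then also $f_1(R')=0$, and the term is $0$ or $\lambda$ according as $f_i$ is or is not proportional to $f_1$.

So at most $w_d$ rows in $C$ are covered, and at least $z_d=\lambda L(b+1-d)$ are not. ∎

**Theorem 2** Let $1\le r<n$ and $1\le d\le q+1$. Then $\Phi_0$ is neither $(d,z_d+1)$ disjunct nor $(d,w_d-1)$ inclusive.

**Proof** Fix a column $C$. As $n\ge2$, there is a 2 dimensional space of functionals on $X$ vanishing on $R'$. Choose pairwise nonproportional $f_1,\dots,f_d$ in it. Any two of them span this space, so the events $B_i\setminus B_1$ are disjoint. Hence the kernels together contain exactly $w_d$ rows.

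Write $\ker f_i=H_i/P_0$. It remains to find a column $C_i$ with $C\cap C_i=H_i$. Let bars denote images in $V/E'$. Since $H_i\supseteq C\cap E'$, we have $\bar H_i\subsetneq\bar C$, and so $\bar H_i^\perp\supsetneq\bar C^\perp\supseteq\bar C$. Choose $x\in V$ with $\bar x\in\bar H_i^\perp\setminus\bar C$. Then $C_i=H_i+\langle x\rangle$ is totally isotropic of dimension $m$, with $C_i\cap E'=C\cap E'$ and $C_i\cap C=H_i$. ∎

**Corollary 1** Under the hypotheses of Theorem 1, $\mu(\Phi)\le\mu$, with equality if $r<n$ or $k_1<l$. The matrix $\Phi$ has the RIP of every order $k<1+1/\mu$, with $\delta_k\le(k-1)\mu$.

**Proof** Take $d=1$ in Theorems 1 and 2, and apply Lemma 1. For equality when $r=n$ and $k_1<l$, take $H/P_0=\ker f$ with $f(R)\ne0$, and take $x\in E\setminus C$. Then $H+\langle x\rangle$ is a column that meets $C$ in $H$, and $H$ contains $\beta L$ rows. ∎

We now read off the statements of Ref. [3].

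1) *The main bound.* Consider subspaces between $P_0$ and $C$ of type $(m-i,0,0,1,k_1-j)$. Let $L_1,\dots,L_5$ be the numbers of rows in such a subspace for $(i,j)=(1,0),(1,1),(2,0),(2,1),(2,2)$, taken as 0 if there is no such subspace. Theorem 2 of Ref. [3] has

$$z=L-\max\{L_1,L_2\}-(d-1)L_6,\qquad L_6=\max\{L_1-L_3,\ L_1-L_4,\ L_2-L_4,\ L_2-L_5\}.$$

For $r<n$, the proof of Theorem 1 shows that $\mu L=L_1$ and $\lambda L=L_1-L_3$. For $r=n$, it shows that $\mu L=\lambda L=L_2$, and $L_4=0$ because each row maps onto $X/R'$. In both cases $z_d\ge z$ and $w_d\le L-z$. This gives the disjunct bound and the corresponding inclusive bound.

2) *The explicit form.* For $1\le r<n$,

$$z_d=L-dL_1+(d-1)L_3,\qquad b=\frac{q^n-q}{q^{n-r}-1}=q^r+\frac{q^r-q}{q^{n-r}-1}.$$

This is Corollary 1 of Ref. [3]. If also $2r\le n$, then $\lfloor b\rfloor=q^r$, which is its Theorem 4. Neither needs $k_2=k_0$.

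3) *The bound for $1\le d\le r$.* Theorem 1 of Ref. [3] has $z=q^{(r-d)(a-c)}{a\brack c}{n-d\brack r-d}$. As $a>c$ or $n>r$, formula (2) gives $z\le L/2$. On the other hand, $\lambda\le\mu\le q^{-r}$ gives $z_d\ge L(1-rq^{-r})\ge L/2$.

4) *Optimality.* Theorem 3 of Ref. [3] concerns optimality when $k_2=k_0$ and $n\ge r+2$. Our Theorem 2 proves it for $d\le q+1$. It fails for larger $d$, as Ngo [9] found for spaces without a form.

To see this, suppose that $n\ge r+2$ and that $d\ge q+2$ columns cover exactly $w_d$ rows. Equality in our estimates forces the $f_i$ to vanish on $R'$ and be pairwise nonproportional, and the events $B_i\setminus B_1$ to be disjoint. Then some $f_1,f_i,f_j$ are independent. For a suitable basis, their values on $v_1,\dots,v_n$ are the first, $(n-1)$th and $n$th unit vectors. Both $B_i\setminus B_1$ and $B_j\setminus B_1$ then occur, a contradiction.

**Example 1** Take $q=4$, $\nu=8$, $l=3$, $(m_0,k_0)=(2,1)$, $(m_1,k_2)=(4,1)$ and $(m,k_1)=(8,2)$, as in the example of Ref. [3]. Then $(a,c,n,r)=(1,0,4,1)$, and

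$$L=1360,\quad\mu=\tfrac{21}{85},\quad\lambda=\tfrac{16}{85},\quad b=4,\quad z_d=1280-256d,\quad w_d=80+256d .$$

The recovery condition $z_d>w_d$ of Ref. [3] holds exactly for $d\le2$. This range and the values of $\mu$ and $b$ agree with that paper.

The column weight is given there as 340, which omits the factor $q^{a-c}=4$ contributed by $v_0$ in (2). The smaller values of $z$ listed there for this matrix remain valid, but by Theorem 2 the values of $w$ must be replaced by those above. Weight 340 would result if rows and columns had to contain $e_{2\nu+1}$ itself. Two columns could then share 85 rows, so the stated coherence $21/85$ requires the definition in Sect. 2.

## 4 Conclusions

Whenever $1\le r<n$ or $r=n$, any $d$ other columns of $\Phi_0$ cover at most a proportion $\mu+(d-1)\lambda$ of a given column. This estimate follows from three elementary probabilities and one union bound, and it yields the coherence, RIP, disjunct and inclusive bounds together. For $1\le r<n$ and $d\le q+1$ it is attained, for every admissible $k_2$.
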